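# A Short Proof of the Linear Convergence of Block Frank-Wolfe over Trace-Norm Balls

Claude

*Autonomous unpublished manuscript*

**Abstract**

Allen-Zhu, Hazan, Hu and Li proved that `blockFW`, a rank-$k$ variant of Frank-Wolfe, converges linearly over a trace-norm ball when the objective is smooth and strongly convex and its minimizer has rank at most $k$. They also proved that each iteration needs time only poly-logarithmic in $1/\varepsilon$. We derive both results by evaluating the algorithm's quadratic model at two coefficient vectors: the singular values of the minimizer, and the same vector with its last nonzero entry split in half. The proof needs no first-order optimality conditions and no perturbation argument around the minimizer. It also saves a factor $\sqrt\kappa$ in the poly-logarithmic per-iteration bound, where $\kappa$ is the condition number.

## 1 Introduction

Many low-rank learning tasks, such as matrix completion, are relaxed to the convex problem

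$$\min_{X\in\mathbb R^{m\times n}}\{f(X):\|X\|_*\le 1\}.\tag{1.1}$$

Suppose $f$ is $\beta$-smooth and $\alpha$-strongly convex. Projected gradient descent then converges linearly, but may need a full singular value decomposition (SVD) in every step. The Frank-Wolfe method [4] needs only the top singular pair, but converges sublinearly. Allen-Zhu, Hazan, Hu and Li [1] showed that the top $k$ singular pairs (a $k$-SVD) suffice for a linear rate if the minimizer $X^*$ has rank at most $k$.

Their result has two parts. The first bounds the number of iterations. The second shows that an *approximate* $k$-SVD, computed in time poly-logarithmic in $1/\varepsilon$, is accurate enough. The second part is what makes the convergence linear in running time, up to logarithmic factors.

Later work has streamlined and generalized the first part. Garber and Kaplan [7] abstracted the update as a *weak proximal oracle*, Ding et al. [3, Lemma 14] treated quadratic growth, and Garber [6, Lemma 2 and Theorem 7] gives a general recent account. Lei et al. [10] reuse the approximation condition of [1] in a primal-dual method. For the second part we know only the original proof. It finds the SVD of $\nabla f(X^*)$ from the optimality conditions, deduces a spectral gap at $X^*$, and transfers that gap to nearby iterates.

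> **Our Question.** Can one short argument give both the iteration count and the cost of an iteration?

### 1.1 Our Results

We give such an argument for the same algorithm, step size and hypotheses. Let $\kappa=\beta/\alpha$ and $h_t=f(X_t)-f(X^*)$.

**Convergence.** Under the approximation condition of [1, Theorem 3.4], we prove in Theorem 3.2 that

$$h_t\le\Big(1-\frac1{4\kappa}\Big)^{t-1}h_1+\frac\varepsilon4 .$$

The original bound has $\frac1{8\kappa}$ and $\frac\varepsilon2$ in these places. Thus $O(\kappa\log\frac{h_1}\varepsilon)$ computations of $k$-SVD give error $\varepsilon$.

**$k$-SVD Complexity.** Theorem 4.3 recovers both per-iteration bounds of [1], namely Claim 4.5 and Theorem 4.7 there. In the latter, the factor $\kappa$ improves to $\sqrt\kappa$. It disappears if $k>\mathsf{rank}(X^*)$.

**What Is Simpler.** Table 1 compares the proofs. Its first row can also be shortened by existing methods, since Lemmas B.1 and B.2 of [1] serve only to establish von Neumann's trace inequality. The main saving is in the other two rows. Exact and approximate singular vectors are handled by one subtraction, and the spectral gap comes from one further evaluation of the model.

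| task | proof in [1] | proof here |
|---|---|---|
| exact $k$-SVD | characterize the rank-constrained minimizer (Lemmas 3.1, B.1, B.2) | try the singular values of $X^*$ as coefficients (Lemma 3.1) |
| approximate $k$-SVD | rescale the solution of an auxiliary problem and bound the model's constant term (Lemma 4.2) | the same lemma |
| spectral gap | find the SVD of $\nabla f(X^*)$ (Lemma C.1); then use quadratic growth, Lipschitz continuity of $\nabla f$ and Weyl's inequality | split one coefficient in half (Lemma 4.1) |

Table 1: The two proofs. Numbers in the middle column refer to [1].

**What Is Borrowed.** The algorithm, its quadratic model, the comparison with $X^*$, and the plan of showing that either $h_t$ or a spectral gap is large all come from [1]. Attaching the spectrum of one matrix to the singular vectors of another is the standard use of von Neumann's inequality [12]; see [11, Lemma 3.3] for a recent Frank-Wolfe example. Weight is moved between singular pairs in [1, Lemma C.1] and [5, Lemma 2] to study the gradient at $X^*$. We make such a move in the quadratic model, at an arbitrary iterate.

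Like [1], we use `LazySVD` [2] as a black-box $k$-SVD solver. Sections 2–4 contain the entire analysis of `blockFW`. The appendices only recall a proof of von Neumann's inequality and convert the guarantee of [2] from eigenvectors to singular pairs.

## 2 Preliminaries and Notation

We write $\|\cdot\|_F$, $\|\cdot\|_2$ and $\|\cdot\|_*$ for the Frobenius, spectral and trace norms, and $\sigma_1(A)\ge\sigma_2(A)\ge\cdots$ for the singular values of $A$. The time to multiply $A$ or $A^\top$ by a vector is $\mathsf{nnz}(A)$. Let $[k]=\{1,\dots,k\}$ and

$$\mathcal B=\{X\in\mathbb R^{m\times n}:\|X\|_*\le1\},\qquad \Delta_k=\Big\{a\in\mathbb R^k: a\ge0,\ \sum_i a_i\le1\Big\}.$$

Throughout, $f$ is differentiable and, for some $0<\alpha\le\beta$ and all $X,Y\in\mathcal B$,

$$\frac\alpha2\|Y-X\|_F^2\le f(Y)-f(X)-\langle\nabla f(X),Y-X\rangle\le\frac\beta2\|Y-X\|_F^2 .$$

The minimizer $X^*$ of (1.1) has rank $k^*\le k\le\min\{m,n\}$.

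**Fact 2.1** (von Neumann [12]; see Appendix A). *For all $A,Y\in\mathbb R^{m\times n}$, we have $\langle A,Y\rangle\le\sum_i\sigma_i(A)\sigma_i(Y)$.*

**The Algorithm.** We recall `blockFW` from [1].

---
**Algorithm 1** `blockFW`

Set $X_1=0$ and $\eta=\frac1{2\kappa}$. For $t=1,2,\dots$:

1. Set $A_t=\frac\alpha2X_t-\nabla f(X_t)$.
2. Obtain orthonormal $u_1,\dots,u_k$ and orthonormal $v_1,\dots,v_k$ from an exact or approximate $k$-SVD of $A_t$. Set $\theta_i=u_i^\top A_tv_i$.
3. Let $a$ be the Euclidean projection of $\frac2\alpha\theta$ onto $\Delta_k$. Set $V_t=\sum_{i=1}^ka_iu_iv_i^\top$.
4. Set $X_{t+1}=X_t+\eta(V_t-X_t)$.

---

**The Quadratic Model.** Define

$$g_t(V):=\langle\nabla f(X_t),V-X_t\rangle+\frac\alpha4\|V-X_t\|_F^2=g_t(0)-\langle A_t,V\rangle+\frac\alpha4\|V\|_F^2 .\tag{2.1}$$

The following standard estimates are our only use of smoothness and strong convexity.

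**Fact 2.2.** *We have*

$$h_{t+1}\le h_t+\eta\,g_t(V_t),\qquad g_t(V)\ge-2\kappa h_t\ \text{ for all }V\in\mathcal B,\qquad g_t(X^*)\le-h_t .$$

*Proof.* Since $\frac{\beta\eta}2=\frac\alpha4$, smoothness gives, for every $V\in\mathcal B$,

$$f(X^*)\le f\big(X_t+\eta(V-X_t)\big)\le f(X_t)+\eta\,g_t(V).$$

This proves the first two claims. Strong convexity gives $f(X_t)+g_t(X^*)\le f(X^*)$, which is the third. □

## 3 Linear Convergence of `blockFW`

### 3.1 Testing the Singular Values of a Competitor

The next lemma holds for any orthonormal vectors in Line 2, however they were computed.

**Lemma 3.1.** *For every $Y\in\mathcal B$ of rank at most $k$,*

$$g_t(V_t)\le g_t(Y)+\sum_{i=1}^k\sigma_i(Y)\big(\sigma_i(A_t)-\theta_i\big).$$

*Proof.* By (2.1), we have $g_t(\sum_ia_iu_iv_i^\top)=g_t(0)-\sum_ia_i\theta_i+\frac\alpha4\|a\|_2^2$, and Line 3 minimizes this over $a\in\Delta_k$. One candidate is $s=(\sigma_1(Y),\dots,\sigma_k(Y))$, so

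$$g_t(V_t)\le g_t(0)-\sum_is_i\theta_i+\frac\alpha4\|s\|_2^2 .$$

On the other hand, $\|Y\|_F=\|s\|_2$, so (2.1) and Fact 2.1 give

$$g_t(Y)\ge g_t(0)-\sum_is_i\sigma_i(A_t)+\frac\alpha4\|s\|_2^2 .\tag{3.1}$$

Subtracting the two inequalities proves the lemma. □

### 3.2 The Convergence Rate

Following [1], we call $V_t\in\mathcal B$ a *$(\frac12,\frac\varepsilon8)$-approximate solution* if

$$g_t(V_t)\le\tfrac12g_t(X^*)+\tfrac\varepsilon8 .\tag{3.2}$$

**Theorem 3.2.** *Let $\mathsf{rank}(X^*)\le k$ and $\varepsilon>0$.*

*(a) If every $k$-SVD is exact, then $h_t\le(1-\frac1{2\kappa})^{t-1}h_1$ for all $t$.*

*(b) If every $V_t$ satisfies (3.2), then $h_t\le(1-\frac1{4\kappa})^{t-1}h_1+\frac\varepsilon4$ for all $t$.*

*In either case, $h_t\le\varepsilon$ after $O(\kappa\log\frac{h_1}\varepsilon)$ iterations.*

*Proof.* (a) Here $\theta_i=\sigma_i(A_t)$, so Lemma 3.1 gives $g_t(V_t)\le g_t(X^*)$. By Fact 2.2, $h_{t+1}\le(1-\eta)h_t$.

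(b) Fact 2.2 and (3.2) give $h_{t+1}\le h_t+\eta(-\frac{h_t}2+\frac\varepsilon8)$. Equivalently, $h_{t+1}-\frac\varepsilon4\le(1-\frac\eta2)(h_t-\frac\varepsilon4)$, and the bound follows by induction. □

## 4 Running Time of an Iteration

Apply Lemma 3.1 with $Y=X^*$. Since $\sum_i\sigma_i(X^*)\le1$ and $\frac{h_t}2\le-\frac12g_t(X^*)$, condition (3.2) holds whenever

$$\sigma_i(A_t)-\theta_i\le\frac{h_t}2+\frac\varepsilon8\qquad\text{for all }i\in[k^*].\tag{4.1}$$

This accuracy is cheap to reach if $h_t$ is large or if $A_t$ has a large spectral gap. We show that one of the two always holds.

In this section we assume $X^*\ne0$, as otherwise $X_1$ is already optimal. We write

$$\mu:=\sigma_{k^*}(X^*)\in(0,1],\qquad G_t:=\|\nabla f(X_t)\|_2+\alpha\ \ge\ \|A_t\|_2 .$$

Thus $\mu$ is the quantity called $\sigma_{\min}(X^*)$ in [1].

### 4.1 Step 1: Splitting the Last Singular Value

**Lemma 4.1.** *Suppose $k^*<\min\{m,n\}$, and let $\mathsf{gap}_t=\sigma_{k^*}(A_t)-\sigma_{k^*+1}(A_t)$. Then*

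$$\mu\cdot\mathsf{gap}_t+4\kappa h_t\ \ge\ \frac{\alpha\mu^2}4 .$$

*Proof.* Let $s_i=\sigma_i(X^*)$. Form $W\in\mathcal B$ by attaching the coefficients

$$\Big(s_1,\dots,s_{k^*-1},\frac\mu2,\frac\mu2\Big)$$

to the exact top $k^*+1$ singular pairs of $A_t$. Then

$$\langle A_t,W\rangle=\sum_is_i\sigma_i(A_t)-\frac\mu2\,\mathsf{gap}_t,\qquad\|W\|_F^2=\|s\|_2^2-\frac{\mu^2}2 .$$

Substituting into (2.1) and comparing with (3.1) for $Y=X^*$, we get

$$g_t(W)\le g_t(X^*)+\frac\mu2\,\mathsf{gap}_t-\frac{\alpha\mu^2}8 .\tag{4.2}$$

Fact 2.2 gives $g_t(W)\ge-2\kappa h_t$ and $g_t(X^*)\le0$, and the lemma follows. □

The rank of $W$ may exceed $k$. This is harmless, because the lower bound in Fact 2.2 holds on all of $\mathcal B$.

### 4.2 Step 2: One Tolerance for All Iterations

We use the usual gap-free and gap-dependent guarantees of a $k$-SVD solver, as [1] does. Appendix B derives the following form from the published statement.

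**Theorem 4.2** (`LazySVD` [2]). *Let $A\in\mathbb R^{m\times n}$, $k<\min\{m,n\}$, $0<\zeta\le\delta$ and $p\in(0,1)$. In time*

$$\tilde O\Big(\big(k\cdot\mathsf{nnz}(A)+k^2(m+n)\big)\sqrt{1+\|A\|_2/\delta}\Big)$$

*one can compute orthonormal $u_1,\dots,u_k$ and orthonormal $v_1,\dots,v_k$ such that, with probability at least $1-p$:*

*(i) $\sigma_i(A)-u_i^\top Av_i\le\delta$ for all $i\in[k]$;*

*(ii) if $j\in[k]$ and $\sigma_j(A)-\sigma_{j+1}(A)\ge\delta$, then $\sigma_i(A)-u_i^\top Av_i\le\zeta$ for all $i\in[j]$.*

*Here $\tilde O$ hides factors poly-logarithmic in $m$, $n$, $1/p$ and $2+(\|A\|_2+\delta)/\zeta$.*

**Theorem 4.3.** *Given $\nabla f(X_t)$, iteration $t$ of `blockFW` can be implemented so that (3.2) holds with probability at least $1-p$, in time*

$$\tilde O\left(\Big(k\cdot\mathsf{nnz}(\nabla f(X_t))+k^2(m+n)t\Big)\cdot\min\left\{\sqrt{1+\frac{G_t}\varepsilon},\ \frac{\sqrt{\kappa G_t/\alpha}}{\mu}\right\}\right).$$

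*Proof.* Store $X_t$ as a weighted sum of at most $kt$ rank-one matrices, so that $\mathsf{nnz}(A_t)=O(\mathsf{nnz}(\nabla f(X_t))+k(m+n)t)$. Lines 3 and 4 then cost $O(k\log k+kt+k(m+n))$. If $k=\min\{m,n\}$, forming $A_t$ and taking its full SVD fits within the stated time.

Otherwise, apply Theorem 4.2 to $A_t$ with

$$\zeta=\frac\varepsilon8,\qquad\delta=\max\Big\{\frac\varepsilon8,\ \frac{\alpha\mu^2}{36\kappa}\Big\}.$$

This takes the stated time, so it remains to check (4.1). If $\delta=\frac\varepsilon8$, it follows from (i). If $\mathsf{gap}_t\ge\delta$, it follows from (ii). In the remaining case, $\frac{\alpha\mu^2}4=9\kappa\delta$ and $\mu\cdot\mathsf{gap}_t\le\kappa\delta$. Lemma 4.1 then gives $h_t\ge2\delta$, so (4.1) again follows from (i). □

Theorems 3.2 and 4.3, with a union bound over the $O(\kappa\log\frac{h_1}\varepsilon)$ iterations, give the main result of [1], including its running time (1.2). The "$1+$" under the first square root costs only a constant factor while $h_t>\varepsilon$, because $h_t\le\langle\nabla f(X_t),X_t-X^*\rangle\le2G_t$.

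*Remark* 4.4. The tolerance $\delta$ does not depend on $t$ or $h_t$. Any positive lower bound on $\mu$ may replace $\mu$ in both $\delta$ and the running time.

*Remark* 4.5. If $k>k^*$, we may take $\delta=\max\{\frac\varepsilon8,\frac{\alpha\mu^2}{12}\}$, which removes $\kappa$ from the bound in Theorem 4.3. Only the last case of the proof changes. The matrix $W$ now has rank at most $k$, so Lemma 3.1 with $Y=W$, guarantee (i) and (4.2) give

$$g_t(V_t)\le g_t(W)+\delta\le g_t(X^*)+\frac{3\delta}2-\frac{\alpha\mu^2}8=g_t(X^*).$$

This implies (3.2), since $g_t(X^*)\le0$.

## 5 Conclusion

Both guarantees of `blockFW` follow from testing its quadratic model. The singular values of $X^*$ give the convergence rate and the effect of SVD errors. Splitting the smallest of them shows that a small objective error forces a spectral gap, which bounds the cost of an iteration.

# Appendix

## A Missing Proof for Section 2

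The following summation by parts is a known argument; compare [8].

*Proof of Fact 2.1.* Let $r=\min\{m,n\}$, and set $\sigma_{r+1}=0$. From an SVD $A=\sum_{\ell\le r}\sigma_\ell(A)x_\ell y_\ell^\top$, define $P_i=\sum_{\ell\le i}x_\ell y_\ell^\top$ and $b_i=\sigma_i(A)-\sigma_{i+1}(A)\ge0$. Then $A=\sum_ib_iP_i$. Write $Y=\sum_jc_jQ_j$ in the same way.

Since $\|Q_j\|_2=1$, we have $\langle P_i,Q_j\rangle=\sum_{\ell\le i}x_\ell^\top Q_jy_\ell\le i$. By symmetry, $\langle P_i,Q_j\rangle\le j$. Hence

$$\langle A,Y\rangle\le\sum_{i,j}b_ic_j\min\{i,j\}=\sum_\ell\Big(\sum_{i\ge\ell}b_i\Big)\Big(\sum_{j\ge\ell}c_j\Big)=\sum_\ell\sigma_\ell(A)\sigma_\ell(Y).\qquad\square$$

## B Missing Proof for Section 4

The guarantees in [2] concern eigenvectors, whereas `blockFW` needs orthonormal vectors on both sides. The analysis in [1] quotes a two-sided form directly. We include the routine conversion so that our citation can be checked.

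**Theorem B.1** ([2, Theorem 4.1(a), Corollary 3.2 and Theorem 4.2], specialized). *Let $M\in\mathbb R^{d\times d}$ be symmetric with eigenvalues $1\ge\lambda_1\ge\dots\ge\lambda_d\ge\frac13$. Let $k<d$ and $\gamma,\rho,p\in(0,1)$. `LazySVD` computes orthonormal $z_1,\dots,z_k$ using $\tilde O(k/\sqrt\gamma)$ products with $M$ and $\tilde O(k^2d/\sqrt\gamma)$ further time. With probability at least $1-p$,*

$$\|\Pi_jZ_j\|_2\le\rho\qquad\text{for all }j\in[k],$$

*where $Z_j=(z_1,\dots,z_j)$, and $\Pi_j$ is the orthogonal projection onto the span of the eigenvectors with eigenvalue at most $(1-\gamma)\lambda_j$. Here $\tilde O$ hides factors poly-logarithmic in $d$, $1/\gamma$, $1/\rho$ and $1/p$.*

In [2] this is stated for $j=k$, with the threshold $(1-\gamma)\|M_{k-1}\|_2$, where $M_{k-1}$ is $M$ with $z_1,\dots,z_{k-1}$ projected out. That threshold is at least $(1-\gamma)\lambda_k$ by Cauchy interlacing. The first $j$ rounds of `LazySVD` form a run with rank parameter $j$, so a union bound covers all $j$.

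*Proof of Theorem 4.2.* Logarithmically many steps of the power method [9] give, with probability at least $1-\frac p2$, a number $G$ with $\|A\|_2+\delta\le G\le2\|A\|_2+\delta$. Apply Theorem B.1, with failure probability $\frac p2$, to

$$M=\frac23I+\frac1{3G}\begin{pmatrix}0&A\\A^\top&0\end{pmatrix},\qquad\gamma=\frac\delta{6G},\qquad\rho^2=\frac\zeta{6G}.$$

The spectrum of $M$ lies in $[\frac13,1]$, and $\lambda_i=\frac23+\frac{\sigma_i(A)}{3G}$ for $i\le k+1$.

Choose $P\in\mathbb R^{m\times k}$ and $Q\in\mathbb R^{n\times k}$ with orthonormal columns whose ranges contain the columns of the upper and lower blocks of $Z_k$, respectively. Compute the $k\times k$ SVD $P^\top AQ=\sum_i\theta_ix_iy_i^\top$, with $\theta_1\ge\dots\ge\theta_k$. Output $u_i=Px_i$ and $v_i=Qy_i$, so that $u_i^\top Av_i=\theta_i$. All of this takes the stated time.

Let $R=\mathrm{diag}(P,Q)$. For $i\le k$, the $i$-th largest eigenvalue of $R^\top MR$ is $\frac23+\frac{\theta_i}{3G}$. The range of $R$ contains that of $Z_j$, so interlacing gives

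$$\sigma_i(A)-\theta_i\le3G\big(\lambda_i-\lambda_i(Z_j^\top MZ_j)\big)\qquad\text{for }i\le j\le k.\tag{B.1}$$

(i) Every unit vector $z$ in the range of $Z_i$ satisfies

$$z^\top Mz\ge(1-\gamma)\lambda_i\|z-\Pi_iz\|_2^2\ge(1-\gamma)(1-\rho^2)\lambda_i\ge\lambda_i-\gamma-\rho^2 .$$

Thus (B.1) with $j=i$ gives $\sigma_i(A)-\theta_i\le3G(\gamma+\rho^2)\le\delta$.

(ii) The assumed gap gives $\lambda_{j+1}\le\lambda_j-2\gamma\le(1-\gamma)\lambda_j$. Therefore $I-\Pi_j=EE^\top$, where the columns of $E$ are the top $j$ eigenvectors of $M$. The square matrix $C=E^\top Z_j$ satisfies $C^\top C\succeq(1-\rho^2)I$, and hence $CC^\top\succeq(1-\rho^2)I$.

With $\Lambda=\mathrm{diag}(\lambda_1,\dots,\lambda_j)$, we have $Z_j^\top MZ_j\succeq C^\top\Lambda C$. The latter matrix has the same eigenvalues as $\Lambda^{1/2}CC^\top\Lambda^{1/2}\succeq(1-\rho^2)\Lambda$. Thus (B.1) gives $\sigma_i(A)-\theta_i\le3G\rho^2\le\zeta$ for all $i\in[j]$. □
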